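# Constant-Step Stochastic Gradient Descent without Bias for Logistic and Softmax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged stochastic gradient descent (SGD) with a constant step size solves least squares at the rate $d/n$ in one pass, however ill-conditioned the problem is. For logistic regression, the same method settles around a wrong parameter. The known one-pass remedies pay with a condition number, with a constant that can be exponential in the norm of the parameter, or with quadratic memory. We remove the bias by replacing the model expectation in the gradient with one label drawn from a slightly tilted model. For every well-specified log-linear model and every step size $\gamma$, the law $\mathcal N(\theta_*,\gamma I)$ is exactly invariant for the resulting chain. Our main theorem is an oracle inequality for the averaged iterate that assumes only bounded features. For a well-specified model with feature diameter $R$, it gives excess log-loss $O((d+R^2\|\theta_*\|^2\log n)/n)$ with an absolute constant, and $d$ can be replaced by the effective dimension. In contrast, ordinary averaged SGD with any small constant step can have excess log-loss $\Omega(n^{-2/3})$ in two dimensions.

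## 1 Introduction

Logistic and softmax models are standard tools for classification, rating and preference learning. When the data arrive as a stream, they are usually fitted in three steps (Polyak and Juditsky, 1992):

1. **Initialization**: choose a starting parameter and a step size $\gamma$.
2. **Updating**: take one gradient step on each observation, and then discard it.
3. **Averaging**: report the mean of the iterates.

For least squares, Bach and Moulines (2013) proved that this recipe, with a constant step of order $1/R^2$, has excess risk
$$O\Big(\frac{d+R^2\|\theta_*\|^2}{n}\Big)\tag{1}$$
at unit noise level. Here $d$ is the dimension, $n$ is the sample size, $R$ bounds the covariates and $\theta_*$ is the optimal parameter. The bound holds for every bounded covariate distribution, and the algorithm stores two vectors.

To our knowledge, it has remained open whether a one-pass method with linear memory has a guarantee of this form for logistic regression, even when the model is well specified. There are three obstacles.

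(i) The gradient is nonlinear, so the iterates fluctuate around a point at distance of order $\gamma$ from $\theta_*$. Averaging does not remove this bias.

(ii) A smaller step reduces the bias, but the iterates then barely move in directions of low curvature.

(iii) The curvature can change by a factor exponential in $R\|\theta_*\|$ between the starting point and $\theta_*$, which makes local quadratic approximations costly.

### 1.1 Our Contribution

We obtain (1) for well-specified logistic and softmax regression, up to a factor $\log n$ on its second term.

- **Methodologically**, we propose *exchange SGD*. It simulates one label from a tilted model and moves by the difference between the features of the observed and simulated labels. Its time and memory costs are of the same order as those of SGD. For every step size, it has an invariant law that is exactly Gaussian, centered at the true parameter, with known covariance.
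- **Theoretically**, we prove that its averaged iterate attains the ridge-type trade-off between approximation error, squared norm and effective dimension. The constant is absolute. In particular, it does not depend on a smallest eigenvalue, a kurtosis, a lower bound on the label probabilities or the number of labels. We also prove a polynomially slower lower bound for ordinary averaged SGD.

### 1.2 Related Literature

Three lines of research are closest to ours. Table 1 compares one-pass guarantees for binary logistic regression.

**Table 1.** One-pass bounds when $\|\theta_*\|\le B$. Here $\lambda_{\min}$ is the least eigenvalue of the Hessian at $\theta_*$, $\kappa$ is a kurtosis bound, and $\rho$ is a curvature ratio that can be exponential in $RB$. The earlier bounds also hold relative to the best parameter of a misspecified model, whereas the last row assumes a well-specified one.

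| Method | Memory | Order of excess log-loss |
|---|---|---|
| Averaged SGD (Bach, 2014) | $d$ | $\mathrm{poly}(RB)\min\{n^{-1/2},\,R^2/(\lambda_{\min}n)\}$ |
| Two-stage Newton (Bach and Moulines, 2013) | $d$ | $\kappa^{3/2}\rho^3(1+RB)^4d/n$ |
| Online Newton step (Hazan et al., 2007) | $d^2$ | $e^{O(RB)}d\log n/n$ |
| Improper prediction (Jézéquel et al., 2020) | $d^2$ | $(1+RB)d/n$, up to logarithms |
| This paper | $d$ | $(d+R^2B^2\log n)/n$ |

**Bias of Constant-Step SGD.** Dieuleveut et al. (2020) expanded the stationary bias in powers of $\gamma$ for strongly convex losses and canceled its first term by extrapolation. Frostig et al. (2015) used variance reduction to match empirical risk minimization after a burn-in that depends on a condition number. Our invariant law has no bias at any order, and our analysis needs no strong convexity.

**Fast Rates for Logistic Regression.** Improper predictors avoid exponential constants (Foster et al., 2018; Jézéquel et al., 2020), but they store a matrix or the whole sample. Marteau-Ferey et al. (2019) proved effective-dimension bounds for batch ridge logistic regression under localization conditions. Dieuleveut and Bach (2016) proved such bounds for one-pass SGD with the squared loss. Theorem 3 gives a one-pass bound of this type for the log-loss.

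**Rating Systems.** The Elo system is constant-step SGD for paired comparisons. Its long-run behavior was studied by Aldous (2017), Olesker-Taylor and Zanetti (2024) and Cortez and Tossounian (2024).

The closest precedents for our update come from psychometrics. Brinkhuis and Maris (2009) and Bolsinova et al. (2022) designed Metropolis-type rating updates with known invariant laws. In the Urnings system of the latter paper, an observed outcome is exchanged for a simulated one, and the invariant law is of binomial type. Theorem 2(a) is a Gaussian counterpart for general features, and we do not claim the exchange principle as new. The construction also resembles the demon algorithm of Creutz (1983). Our main contribution is the risk bound that it makes possible.

### 1.3 Paper Organization

Section 2 sets up the models, and Section 3 describes the algorithm. Section 4 states the theorems, Section 5 specializes them, and Section 6 concludes. The proofs are in the Supplementary Materials.

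## 2 Problem Setting

We observe i.i.d. pairs $(x_t,y_t)$, $t=1,\dots,n$, with labels in a finite set $\mathcal Y$. The true conditional law of the label is $\eta(y\mid x)$. We consider three models, the last of which contains the other two. Let $\mu(r)=1/(1+e^{-r})$.

**Model I (Binary Logistic Regression).** Here $x\in\mathbb R^d$, $y\in\{0,1\}$ and $p_\theta(1\mid x)=\mu(\theta^\top x)$.

**Model II (Softmax Regression).** The parameter has one block $\theta^{(y)}$ for each class, and $p_\theta(y\mid x)\propto\exp(x^\top\theta^{(y)})$.

**Model III (Log-Linear Model).** For a known feature map $\phi$ with values in $\mathbb R^d$,
$$p_\theta(y\mid x)=\frac{\exp(\theta^\top\phi(x,y))}{\sum_{y'}\exp(\theta^\top\phi(x,y'))}.$$
Models I and II correspond to $\phi(x,y)=yx$ and $\phi(x,y)=e_y\otimes x$.

We work with Model III, and call it *well specified* if $\eta=p_{\theta_*}$ for some $\theta_*$. The excess log-loss over the Bayes predictor is
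$$\mathcal E(\theta)=\mathbb E_x\,\mathrm{KL}\big(\eta(\cdot\mid x)\,\|\,p_\theta(\cdot\mid x)\big).$$
The Fisher information and the effective dimension at level $\lambda>0$ are
$$H(\theta)=\mathbb E_x\operatorname{Cov}_{y\sim p_\theta(\cdot\mid x)}\phi(x,y),\qquad d_\lambda(\theta)=\operatorname{tr}\big[H(\theta)(H(\theta)+\lambda I)^{-1}\big]\le d .$$

## 3 Learning by Label Exchange

### 3.1 The Exchange Step

Ordinary SGD uses the update
$$\theta_t=\theta_{t-1}+\gamma\big\{\phi(x_t,y_t)-\mathbb E_{y'\sim p_{\theta_{t-1}}(\cdot\mid x_t)}\phi(x_t,y')\big\}.\tag{2}$$

To see how to change it, suppose that $\theta\sim\mathcal N(\theta_*,\gamma I)$ and, independently, $y\sim p_{\theta_*}(\cdot\mid x)$. Then $U=\theta+\gamma\phi(x,y)$ is a sufficient statistic for $\theta_*$. We can therefore resample $(\theta,y)$ given $U$ without knowing $\theta_*$, and doing so preserves their joint law. The resampled label has distribution
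$$Q(y'\mid\theta,x,y)\ \propto\ \exp\Big\{\theta^\top\phi(x,y')-\frac\gamma2\|\phi(x,y)-\phi(x,y')\|^2\Big\}.\tag{3}$$

### 3.2 Exchange SGD

We apply this step once to each observation.

> **Algorithm 1** (Exchange SGD)
>
> 1. **Input:** a step size $\gamma$ and the stream $(x_t,y_t)_{t\le n}$.
> 2. Draw $\theta_0\sim\mathcal N(0,\gamma I)$.
> 3. For $t=1,\dots,n$, draw $y_t'\sim Q(\cdot\mid\theta_{t-1},x_t,y_t)$ and set
> $$\theta_t=\theta_{t-1}+\gamma\{\phi(x_t,y_t)-\phi(x_t,y_t')\}.$$
> 4. **Output:** $\bar\theta_n=\frac1n\sum_{t=1}^n\theta_t$.

**Remark 1.** In Model I the step is
$$\theta\leftarrow\theta+\gamma(y-y')x,\qquad y'\sim\mathrm{Bernoulli}\big(\mu(\theta^\top x+\gamma(y-\tfrac12)\|x\|^2)\big).$$
In Model II, one adds $\gamma\|x\|^2$ to the logit of the observed class and samples from the softmax. Simulated labels are familiar from contrastive divergence (Hinton, 2002). The shift by $y-\frac12$ also appears in the conditional score of Stefanski and Carroll (1987) for measurement-error models.

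## 4 Theoretical Analysis

We prove three results.

- Theorem 1 shows that tuning a small constant step cannot give ordinary averaged SGD the rate $1/n$.
- Theorem 2 identifies the limiting law of exchange SGD for every step size.
- Theorem 3, the main result, bounds its excess log-loss at every sample size.

**Theorem 1.** *There are absolute constants $c,\gamma_0>0$ with the following property. In the well-specified Model I with $\theta_*=(1,1)$, let $x$ equal $e_1$ or $n^{-1/3}e_2$ with probability $1/2$ each. For every $\gamma\in(0,\gamma_0]$, the average of the first $n$ iterates of (2), started at $0$, has expected excess log-loss at least $cn^{-2/3}$.*

In this example the first coordinate suffers from obstacle (i) and the second from obstacle (ii). The next theorem shows that label exchange removes the first obstacle. We use two conditions, one for each of the remaining theorems.

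**Assumption 1.** No proper closed subgroup of $\mathbb R^d$ contains all the differences $\phi(x,y)-\phi(x,y')$ for almost every $x$.

**Assumption 2.** For all $x,y,y'$, we have $\|\phi(x,y)-\phi(x,y')\|\le R$.

In Model I, Assumption 1 holds whenever $x$ has a density, and Assumption 2 says that $\|x\|\le R$.

**Theorem 2.** *Suppose that the model is well specified. Let $\gamma>0$ be arbitrary, and let $\pi=\mathcal N(\theta_*,\gamma I)$.*

*(a) Conditionally on any value of $x_t$, the step of Algorithm 1 is reversible with respect to $\pi$.*

*(b) Under Assumption 1, the law of $\theta_n$ converges to $\pi$ in total variation, and $\bar\theta_n\to\theta_*$ almost surely.*

The limit does not depend on the covariate distribution. Hence the last iterate yields asymptotically exact confidence sets without variance estimation.

In an ill-conditioned problem, the chain may be far from its limit after $n$ steps. The next theorem holds regardless, and it uses neither Assumption 1 nor well-specification.

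**Theorem 3.** *There is an absolute constant $C$ with the following property. Let Assumption 2 hold, let $\gamma R^2\le1/10$, and put $\lambda=1/(\gamma n)$. For every distribution of $(x,y)$ and every $n\ge1$, Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E(\bar\theta_n)\le C\inf_{\theta\in\mathbb R^d}\Big\{\mathcal E(\theta)+\lambda\|\theta\|^2+\frac{d_\lambda(\theta)+1}{n}\Big\}+C\exp\Big(-\frac1{30\gamma R^2}\Big).$$

The step size acts as an inverse ridge penalty. The last term takes the place of the squared bias of ordinary SGD, which is of order $\gamma^2$. It is $O(1/n)$ as soon as $\gamma R^2\le1/(30\log n)$.

The proof compares the actual run with a stationary one through their relative entropy, as in the entropy method of Guo et al. (1988). It controls stationary time averages through reversibility, following Kipnis and Varadhan (1986) and the forward–backward martingale decomposition of Lyons and Zheng (1988). The main work is to construct test functions for which these tools give constants that do not depend on the model.

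**Remark 2.** Some exponentially small term is unavoidable for Algorithm 1. In Model I with $d=1$ and $x\equiv1$, the iterates stay in $\theta_0+\gamma\mathbb Z$. Their average converges to the mean of a discrete Gaussian, which typically differs from $\theta_*$ by order $e^{-2\pi^2/\gamma}$.

**Remark 3.** Under misspecification, Theorem 3 multiplies the approximation error by $C$, so it does not assert convergence to the best parameter. That stronger goal has a different difficulty. Hazan et al. (2014) showed that estimators confined to a ball cannot compete with its best point at rate $1/n$ without factors exponential in the radius.

## 5 Applications

### 5.1 Parametric Models

Taking $\theta=\theta_*$ in Theorem 3 gives the analogue of (1).

**Corollary 1.** *Let the model be well specified, let Assumption 2 hold, and let $n\ge2$. With $\gamma=1/(30R^2\log n)$,*
$$\mathbb E\,\mathcal E(\bar\theta_n)\le C\,\frac{d+R^2\|\theta_*\|^2\log n}{n}.$$

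This step size requires no knowledge of $\|\theta_*\|$. On the example of Theorem 1, the bound is $O(\log n/n)$.

For paired comparisons among $d$ players, $x=e_i-e_j$, and Algorithm 1 is a randomized Elo system. If all skills lie in $[-L,L]$, its excess log-loss is $O(d(1+L^2\log n)/n)$ for every distribution of matches.

### 5.2 Nonparametric Rates

**Corollary 2.** *Let Assumption 2 hold, let $\alpha>1$, and let $1-1/\alpha<\beta\le1$. Suppose that for all $\lambda\in(0,1]$,*
$$\sup_\theta d_\lambda(\theta)\le A\lambda^{-1/\alpha},\qquad\inf_\theta\{\mathcal E(\theta)+\lambda\|\theta\|^2\}\le A\lambda^\beta .$$
*Then the step size $\gamma=n^{\alpha/(\alpha\beta+1)-1}$ gives $\mathbb E\,\mathcal E(\bar\theta_n)\le C'n^{-\alpha\beta/(\alpha\beta+1)}$ for all $n\ge n_0$. The constants $C'$ and $n_0$ depend only on $A,R,\alpha,\beta$.*

This follows from Theorem 3, because $\lambda=n^{-\alpha/(\alpha\beta+1)}$ and $\gamma$ is a negative power of $n$. In Model I, the first condition holds if the eigenvalues of $\mathbb E\,xx^\top$ are $O(i^{-\alpha})$. The exponent is the one obtained for least squares by Dieuleveut and Bach (2016) in the same range of $\beta$.

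## 6 Conclusion

Exchanging the observed label for a simulated one makes constant-step SGD reversible, with a Gaussian invariant law centered at the true parameter. This is enough to extend the one-pass guarantee for least squares to well-specified log-linear models with bounded features, at the price of one logarithm.

Several questions remain. We have not optimized the absolute constant, and the proof gives a large one. We do not know whether another linear-memory method can remove the logarithm in Corollary 1. Theorem 3 also does not exploit smoothness beyond $\beta=1$, where faster rates are known for least squares.

---

# Supplementary Materials

Section S.1 proves the three theorems, and Section S.2 collects supporting lemmas. The letters $c,C$ denote positive absolute constants that may change between lines. We write $r_+=\max(r,0)$ and $r_-=\max(-r,0)$, and $\operatorname{clip}_a(r)$ for the point of $[-a,a]$ nearest to $r$. We often omit $x$ from the notation.

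## S.1 Proofs

### S.1.1 Proof of Theorem 1

Let $\delta=n^{-1/3}$, take $\gamma_0\le1$, and write $\mathbb E\bar\theta_n-\theta_*=(b_1,b_2)$. The function $\mathcal E$ is convex, and $\mu'$ is bounded below on $[-1,2]$. Jensen's inequality therefore gives
$$\mathbb E\,\mathcal E(\bar\theta_n)\ge c\min(b_1^2,1)+c\min(\delta^2b_2^2,1).$$
It suffices to show that $|b_2|\ge1/2$ or $b_1\ge c\delta$.

*Case 1: $\gamma\le\delta$.* Let $z_t$ be the second coordinate of $\theta_t-\theta_*$, so that $z_0=-1$. Its increment has size at most $\gamma\delta$. The conditional mean of the increment has sign opposite to $z_t$ and size at most $\gamma\delta^2|z_t|/8$. Since $n\gamma\delta^2\le1$, for $t\le n$ we obtain
$$\mathbb Ez_t^2\le1+n\gamma^2\delta^2\le2,\qquad|\mathbb Ez_t+1|\le\sqrt2/8 .$$
Thus $|b_2|\ge1/2$.

*Case 2: $\delta<\gamma\le\gamma_0$.* Now let $z_t$ be the first coordinate of $\theta_t-\theta_*$. Put $p=\mu(1)$ and $q(z)=\mu(1+z)-p$. Given $z_t=z$, the increment $\zeta$ satisfies
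$$|\zeta|\le\gamma,\qquad\mathbb E\zeta=-\frac\gamma2q(z),\qquad\mathbb E\zeta^2=\frac{\gamma^2}2\{p(1-p)+q(z)^2\}.$$

Let $V(z)=\cosh z-1$. The ratio $q(z)\sinh z/V(z)=q(z)/\tanh(z/2)$ is bounded below by a positive constant. For small enough $\gamma_0$, Taylor's formula thus gives $\mathbb EV(z+\zeta)\le(1-c\gamma)V(z)+2\gamma^2$. Consequently,
$$\mathbb Ez_t^2\le2\,\mathbb EV(z_t)\le2e^{-c\gamma t}+C\gamma.\tag{S1}$$

Define $f$ by $f(0)=0$ and $f'(z)=z/q(z)$. This function is smooth, $f''$ and $f'''$ are bounded, and $f''(0)\,p(1-p)=p-\frac12$. Taylor's formula gives
$$\mathbb Ef(z+\zeta)-f(z)=-\frac\gamma2z+\frac{\gamma^2}4\Big(p-\frac12\Big)+O(\gamma^2|z|+\gamma^3).$$
Apply this at $z_1,\dots,z_n$, take expectations and sum. By (S1), the telescoped left side is $O(1)$. Using (S1) again, together with $1/(\gamma n)\le\gamma^2$, we find
$$b_1=\frac\gamma2\Big(p-\frac12\Big)+O(\gamma^{3/2}).$$
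For small enough $\gamma_0$, this is at least $c\gamma\ge c\delta$. ∎

### S.1.2 Proof of Theorem 2

(a) Fix $x$, and write $p_*=p_{\theta_*}$. Let $\theta'=\theta+\gamma\{\phi(y)-\phi(y')\}$, so that
$$U=\theta+\gamma\phi(y)=\theta'+\gamma\phi(y').$$
Expanding squares shows that
$$\pi(\theta)p_*(y)\propto\exp\Big\{-\frac{\|\theta\|^2}{2\gamma}+\frac{\theta_*^\top U}\gamma\Big\},\qquad Q(y'\mid\theta,y)=\frac{e^{-\|\theta'\|^2/(2\gamma)}}{\sum_{y''}e^{-\|U-\gamma\phi(y'')\|^2/(2\gamma)}}.$$
The product of these expressions is symmetric in $(\theta,y)$ and $(\theta',y')$. That is,
$$\pi(\theta)\,p_*(y)\,Q(y'\mid\theta,y)=\pi(\theta')\,p_*(y')\,Q(y\mid\theta',y').\tag{S2}$$
For fixed labels, the map $\theta\mapsto\theta'$ is a translation and preserves Lebesgue measure. This proves reversibility.

(b) The same formulas show that, in a stationary step, $\theta$ and $\theta'$ are conditionally i.i.d. given $(x,U)$. The transition operator $\mathsf M$ is therefore a positive semidefinite contraction on $L^2(\pi)$. By the spectral theorem, $\mathsf M^n$ converges strongly to the projection onto its fixed functions.

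Suppose that $\mathsf Mf=f$. Then $\mathbb E\{f(\theta')-f(\theta)\}^2=0$ in a stationary step. All the factors in (S2) are positive. Hence, for almost every $x$ and all $y,y'$, translation by $\gamma\{\phi(y)-\phi(y')\}$ preserves $f$ almost everywhere. The translations preserving $f$ form a closed subgroup, because translation is continuous in $L^1_{\rm loc}$. By Assumption 1 this subgroup is $\mathbb R^d$, so $f$ is constant.

The density $f_0$ of $\mathcal N(0,\gamma I)$ with respect to $\pi$ lies in $L^2(\pi)$. By reversibility, the density of $\theta_n$ is $\mathsf M^nf_0$, which tends to $1$ in $L^2(\pi)$. This gives convergence in total variation.

Since only constants are fixed, the stationary chain is ergodic, and Birkhoff's theorem gives $\bar\theta_n\to\theta_*$ almost surely for that chain. The law of the actual path has density $f_0(\theta_0)$ with respect to the stationary one, so the same limit holds for Algorithm 1. ∎

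### S.1.3 Proof of Theorem 3

Fix an arbitrary comparator and denote it by $\theta_*$. We do not assume that $\eta$ equals $p_*=p_{\theta_*}$. Write
$$\pi=\mathcal N(\theta_*,\gamma I),\quad H=H(\theta_*),\quad d_\lambda=d_\lambda(\theta_*),\quad s=\gamma R^2\le\tfrac1{10},\quad\varepsilon=e^{-1/(30s)}.$$

**A stationary reference run.** For the analysis, we continue the algorithm for $n+2$ steps. Let $P$ be the law of a run in which $\theta_0\sim\pi$ and the observed labels follow $p_*$. The symbol $\mathbb E$ without a subscript refers to the actual run. By the chain rule, the relative entropy of the actual run with respect to $P$ is
$$K=\frac{\|\theta_*\|^2}{2\gamma}+(n+2)\,\mathcal E(\theta_*).$$
Lemma S4 then gives, for functions $Z$ of the run,
$$\mathbb EZ\le K+\log\mathbb E_Pe^Z.\tag{S3}$$
Since $K/n\le\lambda\|\theta_*\|^2+3\mathcal E(\theta_*)$, it suffices to prove that
$$\mathbb E\,\mathcal E(\bar\theta_n)\le Cr_n,\qquad\text{where }r_n=\frac{K+d_\lambda+1}n+\varepsilon .$$
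Note that $\mathcal E(\theta_*)\le r_n$.

**Notation for one step.** Let $\ell_\theta(y)=\log\{p_\theta(y)/p_*(y)\}$. For a step $S=(\theta,x,y,y')$, define
$$\Delta=\phi(y)-\phi(y'),\qquad\theta'=\theta+\gamma\Delta,\qquad\sigma=\gamma\|\Delta\|^2\le s,$$
$$u=\Delta^\top(\theta-\theta_*)=\ell_\theta(y)-\ell_\theta(y'),\qquad m=u+\sigma/2 .$$
The reversed step is $S^\dagger=(\theta',x,y',y)$, and the steps of the run are $S_t=(\theta_{t-1},x_t,y_t,y_t')$. Direct calculation gives
$$m(S^\dagger)=-m(S),\qquad\pi(\theta')=e^{-m}\pi(\theta),\tag{S4}$$
$$e^{-s/2}p_\theta(y')\le Q(y'\mid\theta,y)\le e^{s/2}p_\theta(y'),\tag{S5}$$
$$p_*(y)\,p_\theta(y')\,e^u=p_*(y')\,p_\theta(y).\tag{S6}$$
Also, $|\ell_{\theta'}-\ell_\theta|\le s$ at every label, because a step changes each difference of two logits by at most $s$.

For a function $F$ of a step, put
$$\Lambda_F(\theta)=\mathbb E_x\sum_{y,y'}p_*(y)\,Q(y'\mid\theta,y)\big(e^{F(\theta,x,y,y')}-1\big).$$
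We call $F$ *odd* if $F(S^\dagger)=-F(S)$ for all $S$. The first lemma turns reversibility into exponential bounds.

**Lemma S1.** *Let $1\le M\le n+1$, and suppose that $\Lambda_F$ is finite.*

*(a) We have $\mathbb E_P\exp\sum_{t=1}^M\{F(S_t^\dagger)-\Lambda_F(\theta_t)\}\le1$.*

*(b) If $F$ is odd and $|F|\le1$, then $\mathbb E_P\exp\{-\sum_{t=1}^M\Lambda_F(\theta_t)\}\le e$.*

*Proof.* Since $1+\Lambda_F\le e^{\Lambda_F}$, successive conditioning gives
$$\mathbb E_P\exp\sum_{t=1}^M\{F(S_{t+1})-\Lambda_F(\theta_t)\}\le1.\tag{S7}$$
Applying (S2) along the path shows that $(S_{M+1}^\dagger,\dots,S_1^\dagger)$ and $(S_1,\dots,S_{M+1})$ have the same law under $P$. Part (a) is (S7) for the reversed path.

For odd $F$, the average of the exponents in (a) and (S7) is
$$\tfrac12\{F(S_{M+1})-F(S_1)\}-\sum_{t=1}^M\Lambda_F(\theta_t).$$
The first term is at least $-1$, so (b) follows from the Cauchy–Schwarz inequality. ∎

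**Large likelihood ratios.** Split $\ell_\theta=a_\theta+b_\theta$, where $a_\theta=\operatorname{clip}_3(\ell_\theta)$. Define
$$\mathcal T(\theta)=\mathbb E_x\Big[p_\theta(\ell_\theta>3)+p_*(\ell_\theta<-3)+\sum_y\eta(y)\,(-\ell_\theta(y)-3)_+\Big].$$
Since $p_\theta=p_*e^{\ell_\theta}$, we have
$$\mathbb E_x\,p_*(|\ell_\theta|>3)\le\mathcal T(\theta),\qquad\mathbb E_x\sum_y\big\{p_*\,(e^{b_\theta}-1)_++\eta\,(b_\theta)_-\big\}\le\mathcal T(\theta).\tag{S8}$$
We write $\bar a$, $\bar b$ and $\bar{\mathcal T}$ for the averages of $a_{\theta_t}$, $b_{\theta_t}$ and $\mathcal T(\theta_t)$ over $t=1,\dots,n$.

**Lemma S2.** *We have $\mathbb E\bar{\mathcal T}\le Cr_n$.*

*Proof.* We first control
$$\tau(\theta)=\mathbb E_x\sum_{y,y'}p_*(y)\,p_\theta(y')\,\mathbf 1\{u\le-1\}.$$
Take $F=\psi(m)$, where
$$\psi(r)=\frac{\operatorname{sign}(r)}{10}\exp\Big\{-\frac{(0.9-|r|)_+}{10s}\Big\}.$$
By (S4), $F$ is odd. For $r>0$, we have $\psi(r+\sigma)\le e^{0.1}\psi(r)$.

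Fix $\theta$ and $x$, and consider a pair $(y,y')$ with $u=-r\le-1/2$. Put $w=p_*(y)p_\theta(y')$ and $\psi_0=\psi(r-\sigma/2)\in(0,0.1]$. By (S5), the contribution of this pair to $-\Lambda_F(\theta)$ is at least
$$e^{-0.05}w\,(1-e^{-\psi_0})\ge e^{-0.15}w\psi_0 .$$
The pair $(y',y)$, at the same $\theta$, has $m=r+\sigma/2$. By (S5) and (S6), its contribution is at least
$$-e^{0.05-r}w\,\big(e^{\psi(r+\sigma/2)}-1\big)\ge-e^{-0.25}w\psi_0 .$$
Together, the two pairs contribute at least $0.08\,w\psi_0$. This is nonnegative, and it equals $0.008\,w$ when $r\ge1$.

The remaining pairs have $|u|<1/2$. For them $|m|\le0.55$, and so $|e^F-1|\le\varepsilon$. We conclude that $-\Lambda_F\ge0.008\,\tau-\varepsilon$. Lemma S1(b) and (S3) now give
$$\mathbb E\sum_{t=1}^{n+1}\tau(\theta_t)\le Cnr_n.\tag{S9}$$

Next, Markov's inequality shows that for each $x$,
$$p_*(\ell_\theta\le1)\ge1-e^{-1},\qquad p_\theta(\ell_\theta\ge-1)\ge1-e^{-1}.\tag{S10}$$
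We have $u\le-1$ if $\ell_\theta(y)\le1$ and $\ell_\theta(y')>3$, and also if $\ell_\theta(y)<-3$ and $\ell_\theta(y')\ge-1$. Hence each of the first two terms of $\mathcal T(\theta)$ is at most $2\tau(\theta)$.

For the third term, take $F=(m-\frac32)_+$. It vanishes unless $u>1$, in which case $e^F\le e^{u-1}$. By (S5) and (S6), $0\le\Lambda_F\le\tau$. Lemma S1(a), together with (S3), (S4) and (S9), gives
$$\mathbb E\sum_{t=1}^{n+1}\big(-m(S_t)-\tfrac32\big)_+\le Cnr_n .$$
If $\ell_\theta(y')\ge-1$, then $-m-\frac32\ge-\ell_\theta(y)-3$. By (S5) and (S10), this event has $Q$-probability at least $1/2$ for every $(\theta,x,y)$. In the actual run $y$ is drawn from $\eta$. The third term of $\mathcal T(\theta_t)$ is therefore at most $2\,\mathbb E[(-m(S_{t+1})-\frac32)_+\mid\theta_t]$. Summing over $t\le n$ completes the proof. ∎

**The bounded part.** Let $\nu$ be the law of $(x,y,y')$ when $y$ and $y'$ are independent draws from $p_*(\cdot\mid x)$. Write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu)$. For a function $a(x,y)$, put $Da(x,y,y')=a(x,y)-a(x,y')$.

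**Lemma S3.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $|h|\le6$ and $h(x,y',y)=-h(x,y,y')$. Then $\mathbb E_Pe^{Z_h}\le e$, where*
$$Z_h=c_0n\big(2\langle h,D\bar a\rangle_\nu-\|h\|_\nu^2\big)-C_0n(\bar{\mathcal T}+\varepsilon).$$

*Proof.* Let $g_\sigma$ be the function of Lemma S6. When $\sigma=0$ we have $u=0$, and we set $g_0=0$. Define
$$W(S)=\frac{p_*(y')}{Q(y'\mid\theta,y)}\,g_\sigma(m).$$
By (S2) and (S4),
$$\frac{p_*(y)}{Q(y\mid\theta',y')}=e^{-m}\,\frac{p_*(y')}{Q(y'\mid\theta,y)}.$$
Since $g_\sigma(-m)=e^mg_\sigma(m)$, it follows that $W(S^\dagger)=W(S)$.

Let $G$ be the set of steps for which $\ell_\theta(y),\ell_\theta(y'),\ell_{\theta'}(y),\ell_{\theta'}(y')$ all lie in $[-4,4]$. This set is invariant under reversal, so $\omega=hW\mathbf 1_G$ is odd. On $G$ we have $|m|\le9$ and $p_*(y')/Q(y'\mid\theta,y)\le e^5$. Hence $g_\sigma(m)$ and $W$ are bounded on $G$ by absolute constants. For a step of the reference run from $\theta$, we obtain
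$$|\omega|\le C,\qquad\mathbb E_P[\omega\mid\theta]=\int h\,g_\sigma(m)\mathbf 1_G\,d\nu,\qquad\mathbb E_P[\omega^2\mid\theta]\le C\|h\|_\nu^2 .$$

Let $B_\theta$ be the set of $(x,y,y')$ with $|\ell_\theta(y)|\le3$ and $|\ell_\theta(y')|\le3$. On this set, $\mathbf 1_G=1$ and $u=Da_\theta$. Interchanging $y$ and $y'$ at fixed $\theta$ preserves $\nu$, $B_\theta$ and $\sigma$, and changes the signs of $h$ and $u$. Lemma S6 therefore gives
$$\int_{B_\theta}h\,g_\sigma(m)\,d\nu=\frac12\int_{B_\theta}h\,\big\{g_\sigma(u+\tfrac\sigma2)-g_\sigma(-u+\tfrac\sigma2)\big\}\,d\nu\le-\frac12\int_{B_\theta}h\,Da_\theta\,d\nu+3\varepsilon .$$
By (S8), $\nu(B_\theta^c)\le2\mathcal T(\theta)$. Both $hg_\sigma(m)\mathbf 1_G$ and $hDa_\theta$ are bounded, so
$$\mathbb E_P[\omega\mid\theta]\le-\tfrac12\langle h,Da_\theta\rangle_\nu+C\{\mathcal T(\theta)+\varepsilon\}.$$

Take $F=4c_0\omega$, with $c_0$ small enough that $|F|\le1$ and $\mathbb E_P[F^2\mid\theta]\le c_0\|h\|_\nu^2$. Since $e^F-1\le F+F^2$,
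$$-\Lambda_F(\theta)\ge c_0\big(2\langle h,Da_\theta\rangle_\nu-\|h\|_\nu^2\big)-C_0\{\mathcal T(\theta)+\varepsilon\}.$$
Lemma S1(b) with $M=n$ gives the claim. ∎

We now complete the proof of Theorem 3. Lemma S3 would bound $\|D\bar a\|_\nu$ if we could take $h=D\bar a$, but this function is random. Steps 1 to 3 approximate it by members of small fixed families. Step 4 returns to the log-loss.

**Step 1: directions of low curvature.** Let $\lambda_i$ be the eigenvalues of $H$. Let $E$ be the span of the eigenvectors with $\lambda_i>\lambda$, and put $k=\dim E$. Then
$$k\le2d_\lambda,\qquad\sum_{\lambda_i\le\lambda}\lambda_i/\lambda\le2d_\lambda .$$
Write $\bar\theta_n-\theta_*=v+v_\perp$, with $v\in E$ and $v_\perp\in E^\perp$. Let $z_t$ be the projection of $\theta_t-\theta_*$ onto $E^\perp$. Under $P$ we have $\theta_t\sim\pi$, and so
$$\log\mathbb E_P\exp\Big(\frac n4z_t^\top Hz_t\Big)=-\frac12\sum_{\lambda_i\le\lambda}\log\Big(1-\frac{\lambda_i}{2\lambda}\Big)\le d_\lambda .$$
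By (S3) and convexity,
$$\mathbb E\,v_\perp^\top Hv_\perp\le4r_n.\tag{S11}$$

**Step 2: approximation by a linear function.** Let $\mathcal A_x=\{y:\eta(y\mid x)\ge p_*(y\mid x)/2\}$. Let $\Omega$ be the set of $(x,y,y')$ with $y,y'\in\mathcal A_x$. The function $r\log r-r+1$ is nonnegative, and it is at least $1/7$ on $[0,1/2]$. Applying this to $r=\eta/p_*$ gives
$$\nu(\Omega^c)\le14\,\mathcal E(\theta_*).\tag{S12}$$
Since $b_+\le(e^b-1)_+$ for every real $b$, and $p_*\le2\eta$ on $\mathcal A_x$, (S8) gives
$$\mathbb E_x\sum_{y\in\mathcal A_x}p_*(y)\,|\bar b(y)|\le2\bar{\mathcal T}.\tag{S13}$$

Let $\Phi(r)=r^2$ for $|r|\le6$, and $\Phi(r)=12|r|-36$ otherwise. This function is even and convex, and it satisfies
$$\tfrac14\min(|r|,12)^2\le\Phi(r)\le\min(r^2,12|r|),\qquad\Phi(r+r')\le2\Phi(r)+2\Phi(r').\tag{S14}$$
Define
$$f=\mathbf 1_\Omega\,D\bar a,\qquad\Psi(v')=\int_\Omega\Phi(\Delta^\top v')\,d\nu\quad(v'\in E),\qquad\xi=\int_\Omega\Phi(\Delta^\top v-D\bar a)\,d\nu .$$
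Averaging the identity $u=Da_\theta+Db_\theta$ over the run gives $\Delta^\top v-D\bar a=D\bar b-\Delta^\top v_\perp$. Also, $\int\Delta\Delta^\top d\nu=2H$. Hence (S13) and (S14) imply
$$\xi\le96\,\bar{\mathcal T}+4\,v_\perp^\top Hv_\perp,\qquad\Psi(v)\le2\|f\|_\nu^2+2\xi.\tag{S15}$$
By Lemma S2 and (S11), $\mathbb E\xi\le Cr_n$.

**Step 3: a covering argument.** For each integer $j\ge0$, the set $T_j=\{v'\in E:\Psi(v')\le2^j/n\}$ is a closed, symmetric, convex neighborhood of $0$ in $E$. By Lemma S5, it is covered by translates of $T_j/64$ whose centers form a deterministic set $N_j$ of size at most $129^k$. To each center $v'$, associate
$$h_{v'}=\mathbf 1_\Omega\operatorname{clip}_6(\Delta^\top v').$$
This function satisfies the conditions of Lemma S3.

Let $J$ be the least $j$ with $v\in T_j$. By (S15),
$$2^J\le1+2n\Psi(v)\le1+4n\big(\|f\|_\nu^2+\xi\big).\tag{S16}$$
Choose $v'\in N_J$ with $v-v'\in T_J/64$, and put $\hat h=h_{v'}$. Convexity gives $\Psi(v-v')\le2^J/(64n)$. Since $|D\bar a|\le6$, (S14) and (S16) yield
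$$\|\hat h-f\|_\nu^2\le8\Psi(v-v')+8\xi\le\tfrac12\|f\|_\nu^2+9\xi+\tfrac1n .$$
The function $\hat h$ vanishes outside $\Omega$, so
$$2\langle\hat h,D\bar a\rangle_\nu-\|\hat h\|_\nu^2=\|f\|_\nu^2-\|\hat h-f\|_\nu^2\ge\tfrac12\|f\|_\nu^2-9\xi-\tfrac1n.\tag{S17}$$

On the other hand, Lemma S3 gives
$$\mathbb E_P\big[2^{-J-1}129^{-k}e^{Z_{\hat h}}\big]\le\sum_{j\ge0}\ \sum_{v'\in N_j}2^{-j-1}129^{-k}\,\mathbb E_Pe^{Z_{h_{v'}}}\le e .$$
By (S3),
$$\mathbb EZ_{\hat h}\le K+2+5k+(\log2)\,\mathbb EJ .$$
By (S16), $J\log2\le\frac{c_0n}4(\|f\|_\nu^2+\xi)+C$. Combine these two bounds with (S17), Lemma S2 and $\mathbb E\xi\le Cr_n$. The result is
$$\frac{c_0n}2\,\mathbb E\|f\|_\nu^2\le\frac{c_0n}4\,\mathbb E\|f\|_\nu^2+Cnr_n .$$
Since $f$ is bounded, $\mathbb E\|f\|_\nu^2\le Cr_n$. Adding the contribution of $\Omega^c$ by (S12), we obtain
$$\mathbb E\|D\bar a\|_\nu^2\le Cr_n.\tag{S18}$$

**Step 4: the excess log-loss.** Fix $x$, and let $\tilde a=\bar a-\sum_yp_*(y)\bar a(y)$. Then $|\tilde a|\le6$. Logits are linear in the parameter, so $p_{\bar\theta_n}\propto p_*e^{\tilde a+\bar b}$. It follows that
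$$\mathrm{KL}(\eta\,\|\,p_{\bar\theta_n})=\mathrm{KL}(\eta\,\|\,p_*)-\sum_y\eta\,(\tilde a+\bar b)+\log\sum_yp_*e^{\tilde a+\bar b}.$$
Using Lemma S4 and $\log r\le r-1$, we have
$$-\sum_y\eta\,\tilde a\le\mathrm{KL}(\eta\,\|\,p_*)+\sum_yp_*\,(e^{-\tilde a}-1),$$
$$\log\sum_yp_*e^{\tilde a+\bar b}\le\sum_yp_*\,(e^{\tilde a}-1)+e^6\sum_yp_*\,(e^{\bar b}-1)_+ .$$
Now $e^{\tilde a}+e^{-\tilde a}-2\le C\tilde a^2$, and $\mathbb E_x\sum_yp_*\tilde a^2=\frac12\|D\bar a\|_\nu^2$. The functions $b\mapsto(e^b-1)_+$ and $b\mapsto b_-$ are convex, so (S8) bounds the terms involving $\bar b$ by $C\bar{\mathcal T}$ after averaging over $x$. Altogether,
$$\mathcal E(\bar\theta_n)\le2\,\mathcal E(\theta_*)+C\|D\bar a\|_\nu^2+C\bar{\mathcal T}.$$
By (S18) and Lemma S2, the right side has expectation at most $Cr_n$. Since the comparator $\theta_*$ was arbitrary, Theorem 3 follows. ∎

## S.2 Supporting Lemmas

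**Lemma S4** (Donsker–Varadhan inequality; Boucheron et al., 2013, Chapter 4). *Let $P'$ and $P$ be probability measures with $\mathrm{KL}(P'\,\|\,P)<\infty$. If the negative part of $Z$ is $P'$-integrable, then*
$$\mathbb E_{P'}Z\le\mathrm{KL}(P'\,\|\,P)+\log\mathbb E_Pe^Z .$$

**Lemma S5** (Volume bound; Pisier, 1989, Chapter 4). *Let $T$ be a closed, symmetric, convex neighborhood of $0$ in $\mathbb R^k$, and let $0<a\le1$. Then $T$ can be covered by at most $(1+2/a)^k$ translates of $aT$.*

The usual statement concerns the unit ball of a norm. An unbounded $T$ is the unit ball of a seminorm, and that case follows by passing to the quotient by its kernel.

**Lemma S6.** *For each $0<\sigma\le1$ there is a function $g_\sigma$ such that, for all real $m$ and $u$,*
$$g_\sigma(-m)=e^mg_\sigma(m),\qquad0\le g_\sigma(m)\le2e^{|m|},$$
$$\big|g_\sigma(u+\tfrac\sigma2)-g_\sigma(-u+\tfrac\sigma2)+u\big|\le e^{-1/\sigma}.$$

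*Proof.* Let $\chi(u)=e^{-u^2/(2\sigma)}$. For $m=u+\sigma/2\ge0$, define
$$g_\sigma(m)=\frac1{\chi(u)}\sum_{j\ge1}(u+j\sigma)\,\chi(u+j\sigma).$$
Extend $g_\sigma$ to negative arguments by the first identity in the statement.

To prove the upper bound, let $m\ge0$. Put $E_j=jm+j(j-1)\sigma/2$ and $\delta_j=E_j-E_{j-1}=m+(j-1)\sigma$. Then
$$g_\sigma(m)=\sum_{j\ge1}(\delta_j+\sigma/2)\,e^{-E_j}.$$
Since $\delta_je^{-E_j}\le e^{-E_{j-1}}-e^{-E_j}$, we have $\sum_j\delta_je^{-E_j}\le1$. Also, $\sigma\le\delta_j$ for $j\ge2$. Hence $0\le g_\sigma(m)\le1+\sigma/2+1/2\le2$. The bound for negative arguments follows from the first identity.

The expression inside the absolute value in the last claim is odd in $u$, so we may take $u\ge0$. If $u\ge\sigma/2$, the relation $\chi(u-\sigma)=e^{u-\sigma/2}\chi(u)$ gives
$$g_\sigma(-u+\tfrac\sigma2)=e^{u-\sigma/2}g_\sigma(u-\tfrac\sigma2)=\frac1{\chi(u)}\sum_{j\ge0}(u+j\sigma)\,\chi(u+j\sigma)=u+g_\sigma(u+\tfrac\sigma2).$$
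The expression is therefore zero in this case.

If $0\le u<\sigma/2$, both arguments of $g_\sigma$ are positive, and the expression equals
$$\frac1{\chi(u)}\sum_{j\in\mathbb Z}(u+j\sigma)\,\chi(u+j\sigma).$$
The Poisson summation formula states that
$$\sum_{j\in\mathbb Z}\chi(u+j\sigma)=\sqrt{\frac{2\pi}\sigma}\,\Big\{1+2\sum_{l\ge1}e^{-2\pi^2l^2/\sigma}\cos(2\pi lu/\sigma)\Big\}.$$
Differentiate in $u$ and multiply by $-\sigma$. Since $1/\chi(u)\le e^{1/8}$, the expression has absolute value at most
$$4\pi e^{1/8}\sqrt{\frac{2\pi}\sigma}\sum_{l\ge1}l\,e^{-2\pi^2l^2/\sigma}\le72\,e^{-18/\sigma}\le e^{-1/\sigma}.$$
This proves the last claim. ∎
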